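# Between-Slice Weighting in Ensemble Conditional Variance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Weighted ensemble conditional variance estimation* (weighted ECVE) averages variances of transformed responses over slices of the predictor space, weighting each slice by the number of observations in it. It is often the most accurate version of ECVE in simulations, but only the equally weighted version is known to be consistent. We show that, among predictor densities positive on a convex set, weighted ECVE is consistent for all regressions of structural dimension $k$ for exactly one density up to affine maps: the multiple of $(1-\|x\|^2)^{-1/2}$ on the unit ball of $\mathbb R^{k+1}$. With normal predictors it can converge to a reduction that is independent of the response. It can also recover signals polynomially weaker than those that equal weights recover. A guarded estimator keeps this gain and is consistent for every fixed regression.

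## 1 Introduction

Let $Y$ be a real response and $X$ a predictor in $\mathbb R^p$ with density $f_X$. Suppose that
$$Y=g(B^TX,\epsilon),\tag{1}$$
where $\epsilon$ is independent of $X$, the function $g$ is unknown, and $B$ is a $p\times k$ matrix with orthonormal columns, $1\le k<p$. The smallest column space for which (1) holds is the *central subspace* $\mathcal S_{Y\mid X}$ [3].

Inverse regression estimators of $\mathcal S_{Y\mid X}$ [11] rely on the *linearity condition* that $E(X\mid B^TX)$ is affine in $B^TX$. Forward regression methods such as MAVE [16] and csMAVE [15] do not need it. Yin and Li [17] showed how a forward method for the conditional mean recovers the central subspace when it is applied to an *ensemble* of transformed responses.

Fertl and Bura [6] combined ensembles with their *conditional variance estimator* [5]. The resulting ECVE minimizes the average variance of the transformed responses within parallel slices. They proposed two averages, one with equal weights and one with weights proportional to the slice counts. The second performs much better in several of their simulations. In their model M3 with normal predictors and $n=400$, it lowers the mean error of the Fourier ensemble from 0.621 to 0.252. The consistency theorems in [5, 6], however, concern equal weights only.

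In this paper we ask when the slice weights preserve consistency, and why they can help. Because they change with the candidate subspace, the optimizer can lower the objective by moving weight to regions where the response is less noisy. We determine the consequences.

- No weighting other than the equal one works for all regressions (Theorem 2). The count weights work for all regressions under a single design, which comes from Archimedes' theorem on the sphere (Theorem 3).
- Under the smooth designs of [6], they fail for some regression at every subspace (Theorem 4). They bring back the linearity condition, and in any smooth heteroskedastic regression they fail for a generic design (Theorem 5).
- With normal predictors, the central subspace can be the unique *maximizer* of the objective (Theorem 7).
- With the opposite pattern of heteroskedasticity, the count weights recover signals of size $n^{-\gamma}$ for all $\gamma<1/2$ when $k\le4$, which is optimal. Equal weights can return the principal components as soon as $\gamma>2/(4+k)$ (Theorem 8).

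Density weighting is a classical device for removing random denominators [13], and weighted semiparametric least squares goes back to [8]. In those methods the weights do not move with the parameter. A discrete relative of the failure studied here is that some versions of conditional Rényi entropy can increase under conditioning; see [4].

The geometric part of Theorem 3 concerns measures all of whose $k$-dimensional projections are uniform. For $k=1$ these are Gardner's relative width measures [7], see also [12], and we claim no novelty for the geometry in that case. Ilmavirta and Paternain [9] proved the related fact that a strictly convex domain carrying a function with constant X-ray transform is a ball.

Section 2 sets the notation. Section 3 studies the population objective, Section 4 defines the estimators, and Section 5 transfers the population results to them. Section 6 treats normal predictors and Section 7 concludes. The longer proofs are in the Appendix.

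## 2 Preliminaries

Let $\mathcal S(p,k)$ be the set of $p\times k$ matrices with orthonormal columns, and put $q=p-k$. The slices of [6] are the flats $s_0+\operatorname{span}\{V\}$ with $V\in\mathcal S(p,q)$. We index them by a basis $U\in\mathcal S(p,k)$ of $\operatorname{span}\{V\}^\perp$, so that conditioning on a slice is conditioning on $U^TX$. The density of $U^TX$ is $\rho_U$, and the law of $X$ is called the *design*. An estimator $\hat U$ is *consistent* if $\|\hat U\hat U^T-BB^T\|\to0$ in probability, in the Frobenius norm.

### 2.1 Ensembles

Let $\{f_t:t\in\Omega_T\}$ be a jointly measurable family of real functions, indexed by a Borel subset of a Euclidean space with a probability measure $F_T$. We regard $\phi(y)=(t\mapsto f_t(y))$ as an element of the Hilbert space $L^2(F_T)$. The *indicator ensemble* consists of the functions $1_{\{y\le t\}}$. The *characteristic ensemble* consists of $\cos(ty)$ and $\sin(ty)$, with equal mass on the two members of each pair.

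Under (1), define
$$\mu(B^TX)=E(\phi(Y)\mid X),\qquad v(B^TX)=\int\operatorname{Var}(f_t(Y)\mid X)\,dF_T(t).$$
We call $v$ the *ensemble variance function*. The random variables $\mu_U$ and $v_U$ are defined in the same way, with conditioning on $U^TX$ in place of $X$. The argument $B^TX$ is omitted inside expectations.

### 2.2 Mixture regressions

Our examples have the form
$$Y\mid X\ \sim\ (1-\pi(B^TX))\,Q_0+\pi(B^TX)\,Q_1,\tag{2}$$
where $Q_0,Q_1$ are normal laws. The quantile transform writes (2) in the form (1). Let $\mu_i$ and $\sigma_i^2$ be the mean and total variance of $\phi$ under $Q_i$. We require $d=\|\mu_1-\mu_0\|>0$, and label the laws so that $\sigma_0\le\sigma_1$. Such a pair exists whenever $\phi$ is bounded and not almost everywhere constant, by completeness of the normal location family.

With $\pi_U=E(\pi\mid U^TX)$, the formula for the variance of a mixture gives
$$v_U=\sigma_0^2+\beta\pi_U-d^2\pi_U^2,\qquad \beta=\sigma_1^2-\sigma_0^2+d^2\ge d^2.\tag{3}$$

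## 3 Weighted ensemble CVE

Each result uses some of the following assumptions.

**(A.1)** The set $D=\{f_X>0\}$ is open and convex, $E\|X\|^2<\infty$, and $\sup_U\|\rho_U\|_\infty<\infty$.

**(A.2)** $D$ is bounded and $f_X\in C^2(\mathbb R^p)$.

**(A.3)** $|f_t|\le1$ for all $t$, and $\phi$ is not Lebesgue almost everywhere constant.

**(A.4)** Model (1) holds, and $\mu(B^TX)$ is not almost surely a function of the projection of $X$ on a proper subspace of $\operatorname{span}\{B\}$.

**(A.5)** On $\mathbb R^k$, $\mu$ is Lipschitz and $v$ is continuously differentiable.

Assumption (A.1) covers normal designs. Together, (A.1) and (A.2) are the design assumptions of [6], with the density positive inside its support. Assumption (A.4) says that $\operatorname{span}\{B\}$ is the central subspace and that the ensemble detects all of it. The second requirement is automatic for the indicator and characteristic ensembles when $F_T$ has full support.

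**Definition.** A *weighting* is a family of random variables $\omega_U>0$, depending on $U$ only through its span, such that $\omega_U$ is a function of $U^TX$ and $E\omega_U=1$. It may depend on the design but not on the law of $Y$ given $X$. Its objective is
$$L^\omega(U)=E(\omega_Uv_U).$$
The objective *identifies* $\mathcal S_{Y\mid X}$ if $\operatorname{span}\{B\}$ is its only minimizing subspace. It *misses* $\mathcal S_{Y\mid X}$ if $B$ is not a minimizer.

Equal weights give the objective $L(U)=Ev_U$ of [6]. Theorem 6 shows that the slice counts give $L^w$, where
$$w_U=\rho_U(U^TX)\Big/\int\rho_U^2 .$$
These *count weights* do not change if $U^TX$ is replaced by an invertible affine image.

**Lemma 1.** *Assume (A.1).*

*(a) If a random variable is almost surely a function of the projection of $X$ on each of several subspaces, then it is almost surely a function of the projection on their intersection.*

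*(b) Under (A.3) and (A.4),*
$$L^\omega(U)=E(\omega_Uv)+R^\omega(U),\qquad R^\omega(U)=E\big(\omega_U\|\mu-\mu_U\|^2\big),\tag{4}$$
*and $R^\omega(U)=0$ if and only if $\operatorname{span}\{U\}=\operatorname{span}\{B\}$.*

*Proof.* Part (a) is the standard intersection property, as in [3]. We may assume that the variable is bounded. A bounded function on the convex set $D$ is almost everywhere a function of the projection on a subspace exactly when its distributional derivatives vanish along the orthogonal complement. The directions with vanishing derivative form a linear space, which proves (a).

The law of total variance gives $v_U=E(v+\|\mu-\mu_U\|^2\mid U^TX)$, and hence (4). If $R^\omega(U)=0$, then $\mu=\mu_U$ almost surely. Part (a), applied to the coordinates of $\mu$, and (A.4) force the spans to agree. The converse is immediate. ∎

We call $E(\omega_Uv)$ the *drift*. It is constant in $U$ for equal weights. It is also constant when $v$ is constant, as in the additive error model for which the count weights were introduced [5]. Transformed responses seldom have constant conditional variance.

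**Theorem 2.** *Assume (A.1) and (A.3), and let $\omega$ be a weighting.*

*(a) Fix $B$. If*
$$E(\omega_U\mid B^TX)=\omega_B\quad\text{for all }U\in\mathcal S(p,k),\tag{5}$$
*then $L^\omega$ identifies $\mathcal S_{Y\mid X}$ in every regression satisfying (A.4) with this $B$. Otherwise it misses $\mathcal S_{Y\mid X}$ in some regression (2) with $\pi\in C^\infty$ that satisfies (A.4) and (A.5).*

*(b) Condition (5) holds for every $B$ if and only if $\omega_U=1$ almost surely for every $U$.*

The count weights therefore work for all regressions only if every $k$-dimensional projection of $X$ is uniformly distributed. The next theorem finds all such designs.

**Theorem 3.** *Assume (A.1) and (A.3). Then $L^w$ identifies $\mathcal S_{Y\mid X}$ in every regression of dimension $k$ satisfying (A.4) if and only if $p=k+1$ and $X$ is an invertible affine image of a vector with density proportional to*
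$$(1-\|x\|^2)^{-1/2}\,1_{\{\|x\|<1\}}.\tag{6}$$

Density (6) violates (A.2). Under (A.2), failure occurs at every subspace.

**Theorem 4.** *Assume (A.1)–(A.3). For every $B\in\mathcal S(p,k)$ there is a regression (2) with $\pi\in C^\infty$, satisfying (A.4) and (A.5), in which $L^w$ misses $\mathcal S_{Y\mid X}=\operatorname{span}\{B\}$.*

We next fix the regression and vary the design. Let $V\in\mathcal S(p,q)$ span the orthogonal complement of $B$. On $D_B=B^TD$, put $\eta(u)=E(V^TX\mid B^TX=u)$.

**Theorem 5.** *Assume (A.1)–(A.5) and let $\bar v=E(w_Bv)$. For every $A\in\mathbb R^{q\times k}$,*
$$\frac{d}{ds}L^w\big(\operatorname{span}\{B+sVA\}\big)\Big|_{s=0}=-E\big[w_B\,(v-\bar v)\,\operatorname{div}(A^T\eta)\big].\tag{7}$$

*(a) For a fixed design and a fixed $B$, the point $B$ is stationary for $L^w$ in all such regressions if and only if the linearity condition holds at $B$.*

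*(b) Fix $D$ and the law of $Y$ given $X$. Give the set of $C^2$ densities with $\{f_X>0\}=D$ the $C^2$ norm. If $v$ is constant on $D_B$, then $L^w$ identifies $\mathcal S_{Y\mid X}$ for all of these densities. Otherwise it misses $\mathcal S_{Y\mid X}$ on an open dense set of them.*

Part (b) separates the two standard ensembles. For independent additive errors, the characteristic ensemble has the constant variance function $\frac12\int(1-|Ee^{it\epsilon}|^2)\,dF_T(t)$, so the count weights are safe.

For the normal linear model $Y=B^TX+\epsilon$, with $k=1$ and $\epsilon\sim\mathcal N(0,1)$, the indicator ensemble has
$$v(u)=\int\Phi(t-u)\Phi(u-t)\,dF_T(t).$$
This function is analytic and positive and vanishes at infinity, so it is constant on no interval. Thus *for a generic design, the weighted indicator ensemble misses the central subspace of the normal linear model.*

## 4 Estimation of the weighted ensemble CVE

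Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. As in [6], the bandwidth $h_n$ is a squared slice width. Put $N=nh_n^{k/2}$.

**(H)** The sequence $h_n$ is nonrandom, $h_n\to0$, and $N/\log n\to\infty$.

**(K)** The kernel $K:[0,\infty)\to[0,1]$ is Lipschitz, $K(0)=1$, and $\kappa=\int_{\mathbb R^k}K(\|u\|^2)\,du<\infty$.

Define
$$K_{ij}=K\Big(\frac{\|U^T(X_i-X_j)\|^2}{h_n}\Big),\qquad s_i=\sum_jK_{ij},\qquad w_{ij}=\frac{K_{ij}}{s_i},\qquad\tilde w_i=\frac{s_i-1}{\sum_l(s_l-1)},$$
with $\tilde w_i=1/n$ if the last denominator vanishes. The variance in the $i$th slice is
$$\hat v_i(U)=\int\Big[\sum_jw_{ij}f_t(Y_j)^2-\Big(\sum_jw_{ij}f_t(Y_j)\Big)^2\Big]dF_{T,n}(t).$$
Here $F_{T,n}$ is either $F_T$ itself, as for a finite ensemble, or the empirical law of $m_n\to\infty$ independent draws from $F_T$ that are independent of the data. The two objectives of [6] are
$$L_n(U)=\frac1n\sum_i\hat v_i(U),\qquad L_n^w(U)=\sum_i\tilde w_i\,\hat v_i(U).$$
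Their minimizers $\hat U$ and $\hat U^w$ are the ECVE and the weighted ECVE.

### 4.1 Guarded estimation

By Theorem 2, no other choice of unequal limiting weights repairs the method. We instead use the count weights only to choose among subspaces that equal weights can barely distinguish. The *guarded ECVE* is
$$\hat U^g=\operatorname{argmin}\{L_n^w(U):L_n(U)\le\min L_n+\delta_n\},\qquad\delta_n=(\log n)^{k+1}/N.$$

## 5 Consistency of the weighted ECVE

The next theorem requires no smoothness of the design or the regression.

**Theorem 6.** *Assume (A.1), (A.3), (A.4), (H) and (K). Then $L$ and $L^w$ are continuous, and*
$$\sup_U|L_n(U)-L(U)|+\sup_U|L_n^w(U)-L^w(U)|\to0\quad\text{in probability}.$$
*Consequently:*

*(a) $\hat U$ is consistent, and so is $\hat U^g$ if $\delta_n\to0$.*

*(b) The distance from $\hat U^w$ to the set of minimizers of $L^w$ tends to zero in probability. Hence $\hat U^w$ is consistent if $L^w$ identifies $\mathcal S_{Y\mid X}$. If $L^w$ misses $\mathcal S_{Y\mid X}$, then with probability tending to one $\hat U^w$ stays a fixed distance away from it.*

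In Theorems 3–5, "identifies" and "misses" can therefore be read as consistency and inconsistency of the weighted ECVE.

## 6 Normal predictors

In this section $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. The ensemble is the indicator or the characteristic one, with $F_T$ not concentrated at $t=0$. In (2) we take $Q_0=\mathcal N(0,1)$ and $Q_1=\mathcal N(0,3/2)$. For both ensembles, $d>0$ and $0<\sigma_0\le\sigma_1$. Put
$$a_*(u)=\exp\{-u^T(B^T\Sigma B)^{-1}u/2\}.$$

### 6.1 Influence of the ensemble variance

The linearity condition now holds. What matters is whether the response is noisier in the tails of the design or at its center.

**Theorem 7.** *(a) If (A.4) holds and $v$ is even with convex sublevel sets, then $L^w(U)-L^w(B)\ge R^w(U)$. In particular, $L^w$ identifies $\mathcal S_{Y\mid X}$.*

*(b) In the regression (2) with $\pi=a_*/3$, the objective $L^w(U)$ is strictly increasing in each canonical correlation between $U^TX$ and $B^TX$. Hence the central subspace is its unique maximizer. If $p\ge2k$, then $U^TX$ is independent of $Y$ at every minimizer.*

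For $\Sigma=I_p$ and $p\ge2k$, Theorem 6 shows that in (b) the error $\|\hat U^w\hat U^{wT}-BB^T\|/\sqrt{2k}$ tends to 1, its largest possible value. The error of the equally weighted estimator tends to 0.

The simulation models of [6, Table 1] have conditionally normal responses with some standard deviation $\sigma(u)$. For the characteristic ensemble, $v$ is an increasing function of $\sigma$. In M1 and M2, $\sigma$ is constant, and in M3, M4 and M6 it is even and convex. Five of the seven models thus have variance functions of the favorable type (a).

### 6.2 Weak signals

In (3), the drift is linear in the size of the signal, whereas the term on which equal weights rely is quadratic. A favorable drift can therefore change the order of the weakest recoverable signal. We use the bandwidth rate of [6].

**Theorem 8.** *Let the $n$th sample follow (2) with $\pi=n^{-\gamma}a$, where $\gamma>0$ and $a:\mathbb R^k\to[0,1]$ is a fixed function for which (A.4) holds. Suppose that $K$ satisfies (K) and has compact support, $F_{T,n}=F_T$, and $h_n=h_0n^{-2/(4+k)}$ with $h_0>0$. Put*
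$$\gamma_0=\frac2{4+k},\qquad\gamma_1=\min\Big\{\frac12,\frac4{4+k}\Big\}>\gamma_0 .$$

*(a) If $\gamma<\gamma_0$, then $\hat U$ and $\hat U^g$ are consistent. If $\gamma>\gamma_0$ and the $k$th largest eigenvalue of $\Sigma$ exceeds the next one, then $\operatorname{span}\{\hat U\}$ converges in probability to the span of the $k$ leading eigenvectors of $\Sigma$, whatever $B$ is.*

*(b) If $a=1-a_*$ and $\gamma<\gamma_1$, then $\hat U^w$ and $\hat U^g$ are consistent.*

*(c) If $\gamma\ge1/2$, no estimator is consistent in two such models with different central subspaces.*

For $k\le4$, the range in (b) is therefore the largest possible. When $k=2$, a signal of size $\theta$ requires about $\theta^{-2}$ observations with count weights. With equal weights it requires about $\theta^{-3}$, if $\Sigma$ has an eigenvalue gap and $B$ does not span its leading eigenspace.

## 7 Discussion

Weighting the slices by their counts adds a drift to the ECVE objective. The drift can reveal weak signals, and it can also dominate the objective and destroy consistency. The guarded estimator is consistent for every fixed regression satisfying (A.4), and it has both weak-signal guarantees of Theorem 8.

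Our results concern global minimizers, fixed $p$ and $k$, a fixed $F_T$ and nonrandom bandwidths. They do not describe the output of the partially weighted algorithm of [5], which omits the derivative of the weights. The collapse in Theorem 8(a) is caused by the downward bias of the slice variances, which favors projections of large volume. We have not determined the threshold for equal weights after whitening or bias correction, nor whether $\gamma_1$ is sharp for $k>4$.

## References

1. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6 (1955), 170–176.
2. H. Busemann. *The Geometry of Geodesics.* Academic Press, 1955.
3. R. D. Cook. *Regression Graphics.* Wiley, 1998.
4. S. Fehr and S. Berens. On the conditional Rényi entropy. *IEEE Trans. Inform. Theory* 60 (2014), 6801–6810.
5. L. Fertl and E. Bura. Conditional variance estimator for sufficient dimension reduction. arXiv:2102.08782, 2021.
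6. L. Fertl and E. Bura. Ensemble conditional variance estimator for sufficient dimension reduction. arXiv:2102.13435, 2021 (the version cited here); *Electron. J. Stat.* 16 (2022), 1595–1634.
7. R. J. Gardner. Relative width measures and the plank problem. *Pacific J. Math.* 135 (1988), 299–312.
8. H. Ichimura. Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics* 58 (1993), 71–120.
9. J. Ilmavirta and G. P. Paternain. Functions of constant geodesic X-ray transform. *Inverse Problems* 35 (2019), 065002.
10. R. I. Jennrich. Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* 40 (1969), 633–643.
11. K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86 (1991), 316–327.
12. M. D. Perlman and J. A. Wellner. Squaring the circle and cubing the sphere: circular and spherical copulas. *Symmetry* 3 (2011), 574–599.
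13. J. L. Powell, J. H. Stock and T. M. Stoker. Semiparametric estimation of index coefficients. *Econometrica* 57 (1989), 1403–1430.
14. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81 (1995), 73–205.
15. H. Wang and Y. Xia. Sliced regression for dimension reduction. *J. Amer. Statist. Assoc.* 103 (2008), 811–821.
16. Y. Xia, H. Tong, W. K. Li and L.-X. Zhu. An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. B* 64 (2002), 363–410.
17. X. Yin and B. Li. Sufficient dimension reduction based on an ensemble of minimum average variance estimators. *Ann. Statist.* 39 (2011), 3392–3416.

## Appendix

Below, $C$ denotes a positive constant that may change from line to line.

**Proof of Theorem 2.** (a) Under (5), $E(\omega_Uv)=E(\omega_Bv)$ for all $U$, and Lemma 1(b) gives the first claim.

For the second claim, consider functions
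$$a(u)=a_0(u)+\|a_0\|_\infty+\delta e^{-\|u\|^2},\qquad a_0\in C_c^\infty(D_B),\ \delta>0.\tag{8}$$
On the nonempty open set $D_B\setminus\operatorname{supp}a_0$, the gradients of $a$ span $\mathbb R^k$. For small $\theta>0$, the regression (2) with $\pi=\theta a$ is well defined. Since $\mu=\mu_0+\pi(\mu_1-\mu_0)$, it satisfies (A.4) and (A.5).

Suppose that $\Delta=E(\omega_U\mid B^TX)-\omega_B$ is not almost surely zero. Then $E(\Delta a_0)<0$ for some $a_0\in C_c^\infty(D_B)$. As $E\Delta=0$, also $E(\Delta a)<0$ for small $\delta$. By (3),
$$L^\omega(U)-L^\omega(B)=\beta\theta\,E(\Delta a)+O(\theta^2),$$
which is negative for small $\theta$.

(b) Suppose that (5) holds for all $B$, and let $\psi(x)=\sqrt{1+x^2}$. The conditional Jensen inequality, applied in both directions, gives
$$E\psi(\omega_B)\le E\psi(\omega_U)\le E\psi(\omega_B)<\infty .$$
Strict convexity forces $\omega_U=\omega_B$ almost surely. This common variable is a function of every $k$-dimensional projection of $X$. It is constant by Lemma 1(a), and its mean is 1. The converse is trivial. ∎

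**Proof of Theorem 3.** The density $\rho_U$ is positive almost everywhere on $U^TD$ and zero outside it. By Theorem 2, we must therefore determine when
$$U^TX\text{ is uniform on }U^TD\quad\text{for every }U\in\mathcal S(p,k).\tag{9}$$
This property is invariant under invertible affine maps of $X$.

Let $S$ be uniform on the unit sphere of $\mathbb R^{k+2}$. For $j\le k+1$, its first $j$ coordinates have density proportional to $(1-\|x\|^2)^{(k-j)/2}$ on the unit ball. Thus (6) is the law of the first $k+1$ coordinates. By rotation invariance, all its $k$-dimensional projections are uniform. This proves sufficiency.

Now assume (9). Each open convex set $U^TD$ has finite volume and hence is bounded. So $D$ is bounded.

*Step 1: if $p=k+1$, the plane sections of $D$ are ellipses.* Fix a two-dimensional subspace $\Pi$ and write $X=(Z,R)\in\Pi\times\Pi^\perp$, where $R$ is absent if $k=1$. Put $D_r=\{z:(z,r)\in D\}$.

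For a unit vector $\xi\in\Pi$, the $k$-vector $(\xi^TZ,R)$ is uniform on the corresponding projection of $D$. Hence, for almost every $r$, the law of $\xi^TZ$ given $R=r$ is uniform on $\xi^TD_r$, simultaneously for a countable dense set of $\xi$.

The right endpoint of a uniform law is its mean plus $\sqrt3$ standard deviations. The support function of $D_r$ is therefore
$$\xi\mapsto\xi^TE(Z\mid R=r)+\big(3\,\xi^T\operatorname{Var}(Z\mid R=r)\,\xi\big)^{1/2},$$
so $D_r$ is an ellipse. The sections of a bounded open convex set vary continuously over its projection, and a limit of ellipses with nonempty interior is an ellipse. Thus every nonempty plane section of $D$ is an ellipse.

*Step 2: if $p=k+1$, the design is an affine image of (6).* That $D$ is an ellipsoid is now classical [2]; we include the argument. Put the origin at the midpoint of a longest chord of $\bar D$. For $x\in D$, take a plane containing this chord and $x$. The chord is a major axis of the resulting ellipse, so $-x\in D$. Hence $D$ is the unit ball of a norm that is Euclidean on every two-dimensional subspace. This norm satisfies the parallelogram law, so $D$ is an ellipsoid.

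After an affine map, $D$ is the unit ball. By (9), all one-dimensional projections of $X$ then agree with those of (6). The Cramér–Wold theorem identifies the two laws.

*Step 3: $p\ge k+2$ is impossible.* Normalize $X$ to have mean zero and covariance $I_p/(k+2)$. Steps 1 and 2 apply to each $(k+1)$-dimensional orthogonal projection of $X$, which is therefore an affine image of (6). Its mean and covariance equal those of (6), so the affine map is orthogonal.

It follows that $\xi^TX$ has the law of $S_1$ for every unit vector $\xi$. By the Cramér–Wold theorem, the first $k+2$ coordinates of $X$ have the law of $S$. This contradicts the existence of $f_X$. ∎

**Proof of Theorem 4.** By Theorem 2(a), it suffices to show that (5) fails for the count weights. Let $(U,V)$ be a Haar distributed orthogonal matrix. Since $\rho_U(U^Tx)=\int_{\mathbb R^q}f_X(x+Vz)\,dz$, polar coordinates give, for $x\in D$,
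$$\int\rho_U(U^Tx)\,dU=c_{p,q}\int\frac{f_X(x')}{\|x-x'\|^k}\,dx'\ge c_{p,q}(\operatorname{diam}D)^{-k}.$$
Here $c_{p,q}$ is the ratio of the areas of the unit spheres of $\mathbb R^q$ and $\mathbb R^p$. As $\int\rho_U^2\le C$, we obtain $\int w_U\,dU\ge c$ on $D$ for some $c>0$.

If (5) held, then $E(w_B1_G)=E(w_U1_G)$ for every event $G$ determined by $B^TX$. Integrating over $U$ would give $w_B\ge c$ almost surely. But $\rho_B$ is continuous and has compact support. The open set $\{0<\rho_B<c\int\rho_B^2\}$ is therefore nonempty and has positive probability, a contradiction. ∎

**Proof of Theorem 5.** Put $U_s=B+sVA$. The weights $w_U$ are uniformly bounded, because $\int\rho_U^2\ge1/\operatorname{vol}(U^TD)$. Since conditional expectation is an $L^2$ projection,
$$0\le R^w(U_s)\le C\,E\|\mu(B^TX)-\mu(U_s^TX)\|^2=O(s^2).$$
It remains to differentiate the drift. Write $f(u,z)=f_X(Bu+Vz)$, $\rho=\rho_B$ and $v_c=v-\bar v$. Then $E(w_{U_s}v_c)=\int\rho_s\zeta_s\big/\int\rho_s^2$, where
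$$\rho_s(u)=\int f(u-sA^Tz,z)\,dz,\qquad\zeta_s(u)=\int v_c(u-sA^Tz)f(u-sA^Tz,z)\,dz.$$

Let $J(u)=\int A^Tz\,f(u,z)\,dz$, so that $J=\rho A^T\eta$ on $D_B$. At $s=0$, the derivatives of $\rho_s$ and $\zeta_s$ are $-\operatorname{div}J$ and $-\operatorname{div}(v_cJ)$. Also $\int\rho_0\zeta_0=0$, so the derivative of the denominator does not contribute. After an integration by parts, the derivative of the numerator is $-G_A(f)$, where
$$G_A(f)=\int v_c\,(\rho\operatorname{div}J-J^T\nabla\rho)=\int_{D_B}v_c\,\rho^2\operatorname{div}(A^T\eta).\tag{10}$$
This proves (7).

(a) If $\eta$ is affine, the divergence is constant and (7) vanishes. Conversely, suppose that (7) vanishes for all regressions (2) with $\pi=\theta a$ and $a$ as in (8). These have $v=\sigma_0^2+\beta\theta a-d^2\theta^2a^2$. Divide by $\theta$, and let $\theta\to0$ and then $\delta\to0$. It follows that $\operatorname{div}(A^T\eta)$ is uncorrelated with every $a_0\in C_c^\infty(D_B)$ under the density proportional to $\rho^2$. Hence $\sum_{i,j}A_{ij}\partial_j\eta_i$ is constant on $D_B$ for every $A$, and $\eta$ is affine.

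(b) The first claim follows from (4). Suppose that $v$ is not constant. By the first expression in (10), the set of densities with $G_A(f)\neq0$ for some $A$ is open, and $L^w$ misses $\mathcal S_{Y\mid X}$ on it.

To prove density, take $f$ outside this set. The function $v_c\rho^2$ is nonzero and has integral zero, so it is not constant on the convex set $D_B$. Choose $(u_0,z_0)$ and $j$ with $f(u_0,z_0)>0$ and $\partial_j(v_c\rho^2)(u_0)\ne0$. Take a nonzero smooth $\psi\ge0$ supported near $u_0$. Take a smooth $\chi$ supported near $z_0$, with $\int\chi=0$ and $\int z_1\chi=1$.

If the supports and $\delta>0$ are small enough, then $f+\delta\rho(u)\psi(u)\chi(z)$ is an admissible density with the same $\rho$ and $\bar v$. For $A=e_1e_j^T$, it changes $A^T\eta$ by $\delta\psi e_j$. It therefore changes $G_A$ by $-\delta\int\psi\,\partial_j(v_c\rho^2)\ne0$. ∎

The remaining proofs use a standard *net argument*. Suppose that a random function and its centering are $n^C$-Lipschitz, with probability tending to one, on a set of fixed dimension and diameter at most $n^C$. Suppose that a deviation bound holds at each point with failure probability below any prescribed power of $n$. A union bound over a polynomial grid then makes it uniform, up to an error $n^{-2}$. For our kernel sums, the Lipschitz bounds follow from (K), from $h_n^{-1}\le n^2$, and from $E\|X\|^2<\infty$, which gives $P(\max_i\|X_i\|\le n)\to1$.

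**Lemma 9.** *Assume (A.1), (H) and (K). Let $(X_i,Z_i)$ be independent copies of $(X,Z)$ with $|Z|\le1$, and let $\psi$ be Lipschitz on $[-1,1]^2$. Put*
$$\hat\psi_i=\psi\Big(\sum_jw_{ij}Z_j,\sum_jw_{ij}Z_j^2\Big),\qquad\psi_U=\psi\big(E(Z\mid U^TX),E(Z^2\mid U^TX)\big).$$
*Then $n^{-1}\sum_i\hat\psi_i\to E\psi_U$ and $\sum_i\tilde w_i\hat\psi_i\to E(w_U\psi_U)$ in probability, uniformly in $U$, and both limits are continuous. Moreover, with probability tending to one,*
$$\max_is_i\le CN\quad\text{and}\quad\sum_i(s_i-1)\ge nN/C\qquad\text{for all }U.\tag{11}$$

*Proof.* Define vectors in $\mathbb R^3$ with coordinates $l=0,1,2$ by
$$\hat\tau_l(U,u)=\frac1{\kappa N}\sum_jK\Big(\frac{\|U^TX_j-u\|^2}{h_n}\Big)Z_j^l,\qquad\tau_l(U,u)=\rho_U(u)E(Z^l\mid U^TX=u).$$
The mean $\bar\tau=E\hat\tau$ is the convolution of $\tau(U,\cdot)$ with an approximate identity, and it is uniformly bounded. The summands are bounded by 1 and have variance at most $Ch_n^{k/2}$. Bernstein's inequality gives $P(|\hat\tau_l-\bar\tau_l|>\delta)\le2e^{-c_\delta N}$ with $c_\delta>0$. By (H) and the net argument, $\hat\tau-\bar\tau\to0$ in probability, uniformly in $U$ and $\|u\|\le n$.

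The function $\tau_l(U,\cdot)$ is a marginal of a fixed element of $L^1(\mathbb R^p)$ composed with an orthogonal matrix. The orthogonal group is compact and acts continuously on $L^1$, so these marginals form a compact subset of $L^1(\mathbb R^k)$. An approximate identity converges uniformly on compact subsets of $L^1$. Since $\rho_U\le C$,
$$\sup_UE\|\bar\tau(U,U^TX)-\tau(U,U^TX)\|\to0.$$

Let $G$ be bounded and Lipschitz on $\mathbb R^3$. By Hoeffding's inequality and the net argument, $n^{-1}\sum_iG(\bar\tau(U,U^TX_i))$ is uniformly close to its mean, which is continuous in $U$. Combining the three approximations,
$$\frac1n\sum_iG(\hat\tau(U,U^TX_i))\to E\,G(\tau(U,U^TX))\tag{12}$$
uniformly in probability, and the limit is continuous.

We need (12) for the functions $\tau_0$, $\Psi(\tau)=\psi(\tau_1/\tau_0,\tau_2/\tau_0)$ and $\tau_0\Psi(\tau)$. With probability tending to one, all arguments lie in the set $\{|\tau_1|,|\tau_2|\le\tau_0\le C\}$. On this set the three functions are bounded. They become Lipschitz after multiplication by a Lipschitz cutoff $\chi(\tau_0)\in[0,1]$ that equals 0 on $[0,\delta]$ and 1 on $[2\delta,\infty)$.

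The error caused by the cutoff is at most $C$ times the average of $1-\chi(\tau_0)$. By (12), this average has a uniform limit that is at most
$$P(\rho_U(U^TX)\le2\delta)\le P(\|X\|>R)+C\delta R^k\quad\text{for every }R>0.$$
Letting $\delta\to0$ and then $R\to\infty$ extends (12), with continuity of the limit, to all three functions.

Finally, $(s_i-1)/(\kappa N)=\hat\tau_0(U,U^TX_i)-1/(\kappa N)$. Its average tends to $\int\rho_U^2$, which is continuous and positive, and hence bounded away from zero. Taking ratios proves the weighted limit, and (11) follows as well. ∎

**Proof of Theorem 6.** For each $t$, apply Lemma 9 with $Z=f_t(Y)$ and $\psi(x,y)=y-x^2$. The sample and population objectives for $f_t$ lie in $[0,1]$, so the expected supremum of their difference tends to zero. By dominated convergence, so does its integral over $F_T$, and $L$ and $L^w$ are continuous. This settles the case $F_{T,n}=F_T$.

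For sampled indices, the same integral bounds the expected supremum of the difference between the two averages over the sampled indices. The population objectives are bounded and continuous in $U$. Their average therefore converges uniformly, by the uniform law of large numbers [10, Theorem 2].

Claims (a) and (b) follow from compactness and Lemma 1(b). For $\hat U^g$, note that it minimizes $L_n$ up to $\delta_n$. ∎

**Proof of Theorem 7.** The weights, hypotheses and conclusions are invariant under invertible linear changes of $X$ and of $B^TX$. We may therefore take $\Sigma=I_p$. Put $H=B^TUU^TB$. Its eigenvalues $\nu_1,\dots,\nu_k\in[0,1]$ are the squared canonical correlations. Under the probability $w_U\,dP$,
$$X\sim\mathcal N(0,I_p-UU^T/2),\qquad B^TX\sim\mathcal N(0,I_k-H/2).$$

(a) By Anderson's theorem [1], increasing the covariance matrix of a centered normal law cannot increase the mass of a symmetric convex set. Apply this to the sublevel sets of $v$, using $I_k-H/2\succeq I_k/2$. It gives $E(w_Uv)\ge E(w_Bv)$, and (4) finishes the proof.

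(b) A normal integral gives
$$P_1:=E(w_Ua_*)=\prod_j(2-\nu_j/2)^{-1/2}.\tag{13}$$
Under $w_U\,dP$, let $Z,Z'$ be conditionally independent copies of $B^TX$ given $U^TX$. The weight does not change this conditional law. The vectors $(Z+Z')/2$ and $(Z-Z')/2$ are independent and normal, with covariances $I_k/2$ and $(I_k-H)/2$. Hence
$$P_2:=E\big[w_UE(a_*\mid U^TX)^2\big]=E[a_*(Z)a_*(Z')]=\prod_j(4-2\nu_j)^{-1/2}<P_1.$$
By (3), $L^w=\sigma_0^2+\beta P_1/3-d^2P_2/9$. Since $\beta\ge d^2$ and $8-2\nu_j\le3(4-2\nu_j)$,
$$\frac{\partial L^w}{\partial\nu_j}=\frac{\beta P_1}{3(8-2\nu_j)}-\frac{d^2P_2}{9(4-2\nu_j)}>0.$$
The maximum is thus attained only at $H=I_k$. If $p\ge2k$, the minimum is attained exactly at $H=0$. There $U^TX$ is independent of $(B^TX,\epsilon)$, and hence of $Y$. ∎

For Theorem 8, write either objective as $\sum_i\alpha_i\hat v_i$, with $\alpha_i=1/n$ or $\alpha_i=\tilde w_i$. Put
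$$M_{jl}=\sum_i\alpha_iw_{ij}w_{il},\qquad r_j=\sum_lM_{jl}=\sum_i\alpha_iw_{ij},\qquad\phi_j=\phi(Y_j)-\mu_0 .$$
The matrix $M$ is positive semidefinite with nonnegative entries, and $\sum_jr_j=1$. We have
$$\sum_i\alpha_i\hat v_i=\frac12\sum_{j,l}M_{jl}\|\phi_j-\phi_l\|^2=\sum_jr_j\|\phi_j\|^2-T^2,\qquad T=\Big(\sum_{j,l}M_{jl}\langle\phi_j,\phi_l\rangle\Big)^{1/2}.\tag{14}$$

**Lemma 10.** *In the setting of Theorem 8, let $\alpha_i=1/n$. With probability tending to one, for all $U$,*
$$\max_jr_j\le C/n,\qquad\sum_j(r_j-1/n)^2\le C\delta_n/n.$$
*Moreover, there is a constant $c_K>0$ such that, uniformly in $U$,*
$$\operatorname{tr}M=(c_K+o_P(1))\det(U^T\Sigma U)^{1/2}(\log N)^{k/2}/N.$$

*Proof.* Put $b=h_n^{1/2}$, so that $N\asymp b^{-4}$ and $n/N=b^{-k}$. Let $u_i=U^TX_i$, $\lambda(u)=N\rho_U(u)$ and $\lambda_i=\lambda(u_i)$. Call $i$ *dense* if $\lambda_i\ge\log^2n$. We work on the event $\max_i\|X_i\|\le C\sqrt{\log n}$. All estimates below hold uniformly in $U$ with probability tending to one.

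*Packing.* Partition $\mathbb R^k$ into cubes whose side is a small multiple of $b$, so that $K_{ij}\ge1/2$ whenever $u_i$ and $u_j$ share a cube. Then
$$\sum_{i:\,u_i\in Q}1/s_i\le2\quad\text{for each cube }Q.\tag{15}$$
The support of each kernel meets a bounded number of cubes. Hence $nr_j=\sum_iK_{ij}/s_i\le C$.

*Local estimates.* Suppose that $\lambda(u)\ge1/4$, so that $\|u\|\le C\sqrt{\log n}$. For bounded $z$,
$$\rho_U(u+bz)/\rho_U(u)=1-b\,z^T(U^T\Sigma U)^{-1}u+O(b^2\log n).$$
The linear term integrates to zero against a radial kernel. Put $K_j(u)=K(\|u_j-u\|^2/b^2)$, $\kappa_2=\int K(\|z\|^2)^2dz$ and
$$\varepsilon(u)=\sqrt{\log n/\lambda(u)}+b^2\log n.$$
Bernstein's inequality and the net argument give, uniformly on $\{\lambda(u)\ge\frac12\log^2n\}$,
$$\frac{\sum_jK_j(u)}{\kappa\lambda(u)},\quad\frac{\sum_jK_j(u)^2}{\kappa_2\lambda(u)},\quad\sum_j\frac{K_j(u)}{\kappa\lambda_j}\ =\ 1+O(\varepsilon(u)).\tag{16}$$
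Indeed, in each sum both the summands and the total variance are at most $C/\lambda(u)$. The first two means are $1+O(b^2\log n)$, and the third is exactly 1.

If $j$ is dense and $K_{ij}>0$, then $\lambda_i=(1+o(1))\lambda_j$. The first and third estimates in (16) therefore give
$$nr_j=1+O(\varepsilon(u_j))\quad\text{for dense }j.\tag{17}$$

*Counting.* Let $\Lambda_U$ be the volume of the unit $k$-ball times $\det(U^T\Sigma U)^{1/2}(2\log N)^{k/2}$. For $1/2\le x\le2\log^2n$, the ellipsoid $\{\lambda\ge x\}$ has volume $(1+o(1))\Lambda_U$. In the same range, the chi-squared tail gives $P(\lambda_i<x)\le Cx(\log n)^{k/2-1}/N$. Since $n/N$ is a positive power of $n$, Bernstein's inequality yields
$$\frac1n\sum_{i\text{ dense}}\frac1{\lambda_i}=(1+o(1))\frac{\Lambda_U}N,\qquad\frac{\#\{i:\lambda_i<x\}}n\le\frac{Cx(\log n)^{k/2-1}}N\quad(x=1,\ \log^2n).\tag{18}$$
For uniformity, note that moving $U$ by $1/n$ multiplies every $\lambda_i$ by $1+o(1)$. It thus suffices to work on a grid with the thresholds halved and doubled.

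Use (17) for dense indices and $nr_j\le C$ for the others. By (18),
$$\frac1n\sum_j(nr_j-1)^2\le C\big\{(\log n)^{k/2+1}/N+b^4\log^2n\big\}\le C\delta_n.$$

*The trace.* We have $\operatorname{tr}M=n^{-1}\sum_i\big(\sum_jK_{ij}^2\big)/s_i^2$. By (16) and (18), the dense indices contribute $(1+o(1))\kappa_2\kappa^{-2}\Lambda_U/N$.

Every other summand is at most $1/s_i\le1$. By (18), the indices with $\lambda_i<1$ contribute $o(\Lambda_U/N)$. The remaining points lie in cubes contained in the shell $\{1/2\le\lambda\le2\log^2n\}$, whose volume is $o(\Lambda_U)$. There are $o(\Lambda_Ub^{-k})$ such cubes, so by (15) these points also contribute $o(\Lambda_U/N)$. ∎

**Proof of Theorem 8.** Put $\theta=n^{-\gamma}$ and $a_j=a(B^TX_j)$, and let $E_*$ denote expectation given $X_1,\dots,X_n$. Since $E_*\phi_j=\theta a_j(\mu_1-\mu_0)$ and the $\phi_j$ are conditionally independent,
$$E_*\|\phi_j\|^2=\sigma_0^2+\beta\theta a_j,\qquad E_*T^2=(\sigma_0^2+O(\theta))\operatorname{tr}M+d^2\theta^2\sum_i\alpha_i\Big(\sum_jw_{ij}a_j\Big)^2.\tag{19}$$
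Note that $N^{-1/2}\asymp n^{-\gamma_0}$. All stochastic orders below are uniform in $U$.

(a) Take $\alpha_i=1/n$. The quantity $C_n=n^{-1}\sum_j\|\phi_j\|^2$ does not depend on $U$, and by (14),
$$L_n(U)-C_n=\sum_j(r_j-1/n)\|\phi_j\|^2-T^2.$$
The coefficients $r_j-1/n$ sum to zero. By (19), Lemma 10 and the Cauchy–Schwarz inequality, the first sum has conditional mean $O_P(\theta\sqrt{\delta_n})$. By Hoeffding's inequality and the net argument, it differs from that mean by $O_P(\sqrt{\delta_n\log n/n})=o_P(1/N)$.

For $T$ we use the following form of Talagrand's convex distance inequality [14, Theorem 4.1.1]. Suppose that a function of independent variables satisfies $T(y)-T(y')\le\sum_jc_j(y)1_{\{y_j\ne y_j'\}}$, with $c_j\ge0$ and $\sum_jc_j(y)^2\le s^2$. Then
$$P(|T-\operatorname{med}T|\ge x)\le4e^{-x^2/(4s^2)}.$$
Our $T$ is a seminorm in $(\phi_j)_j$. When $T(y)>0$, put $\xi_j=\sum_lM_{jl}\phi_l/T(y)$; otherwise put $\xi_j=0$. Then
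$$T(y)-T(y')\le\sum_j\langle\xi_j,\phi_j-\phi_j'\rangle,\qquad\sum_j\|\xi_j\|^2\le\|M\|_{\rm op}\le\max_jr_j.$$
As $\|\phi_j-\phi_j'\|\le2$, the inequality applies conditionally with $s^2=C/n$. It also shows that the median is within $Cs$ of $(E_*T^2)^{1/2}$. With the net argument,
$$T=(E_*T^2)^{1/2}+O_P\big(\sqrt{\log n/n}\big).$$
By (19) and Lemma 10, $E_*T^2$ is at least of order $1/N$, which dominates $\log n/n$. Hence $T^2=(1+o_P(1))E_*T^2$.

Let $a_U=E(a\mid U^TX)$. Lemma 9, with $Z=a(B^TX)$ and $\psi(x,y)=x^2$, shows that the last sum in (19) tends to $Ea_U^2\ge(Ea)^2>0$. Altogether,
$$L_n(U)-C_n=-(1+o_P(1))\Big\{\sigma_0^2c_K\det(U^T\Sigma U)^{1/2}\frac{(\log N)^{k/2}}N+d^2\theta^2Ea_U^2\Big\}+O_P\big(\theta\sqrt{\delta_n}\big).\tag{20}$$

If $\gamma<\gamma_0$, then $\delta_n=o(\theta^2)$ and $(L_n-C_n)/\theta^2\to-d^2Ea_U^2$. This limit is continuous. By Lemma 1(a) and (A.4), it is minimized only at $\operatorname{span}\{B\}$. Both $\hat U$ and $\hat U^g$ minimize $L_n$ up to $o(\theta^2)$, so both are consistent.

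If $\gamma>\gamma_0$, the determinant term dominates in (20). By the Cauchy–Binet formula, $\det(U^T\Sigma U)$ is a convex combination of the products of $k$ eigenvalues of $\Sigma$. Under the eigenvalue gap, it is maximized only by the leading eigenspace. This proves (a).

(b) Take $\alpha_i=\tilde w_i$. On the event (11),
$$r_j\le\frac{s_j}{\sum_l(s_l-1)}\le\frac Cn,\qquad\operatorname{tr}M\le\sum_i\frac{\tilde w_i}{s_i}\le\frac CN.$$
By (14), changing $Y_j$ changes $L_n^w$ by at most $4r_j$. The bounded differences inequality and the net argument give $L_n^w-E_*L_n^w=O_P(\sqrt{\log n/n})$. By (19),
$$E_*L_n^w=\sigma_0^2+\beta\theta\sum_i\tilde w_i\sum_jw_{ij}a_j+O_P(1/N+\theta^2).$$
For $0<\gamma<\gamma_1$, all the error terms are $o_P(\theta)$. Lemma 9 and (13) give
$$\frac{L_n^w(U)-\sigma_0^2}{\theta}\ \to\ \beta E(w_Ua)=\beta\Big\{1-\prod_j(2-\nu_j/2)^{-1/2}\Big\}.$$
The limit is minimized only when all $\nu_j=1$, so $\hat U^w$ is consistent.

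For $\gamma<\gamma_0$, the consistency of $\hat U^g$ was shown in (a). For $\gamma\ge\gamma_0$, (20) shows that the oscillation of $L_n$ is $o_P(\delta_n)$. With probability tending to one, the constraint defining $\hat U^g$ then holds for every $U$, so $\hat U^g$ minimizes $L_n^w$.

(c) The chi-squared divergence $\chi^2(Q_1\|Q_0)$ is finite, because the variance of $Q_1$ is less than 2. The law of $(X,Y)$ therefore has chi-squared divergence at most $C\theta^2\le C/n$ from the law with $\pi=0$. By the triangle inequality, any two of the models have squared Hellinger distance at most $C/n$.

Their $n$-fold products have Hellinger affinity at least $(1-C/n)^n$, so their total variation distance stays bounded away from 1. An estimator consistent in both models would force this distance to tend to 1. ∎
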